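# The Exact Step-Size Threshold for Timescale Separation and Saddle Avoidance in Gradient Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, for every strongly connected digraph with doubly stochastic weights $W$, the step-sizes $\gamma$ for which nonconvex Gradient Tracking behaves as a centralized method. The answer is a number $\alpha(W)$, defined by a frequency-domain condition. Let the local gradients be $\beta$-Lipschitz. If $\gamma\beta<\alpha(W)$, every trajectory is exponentially asymptotic to an orbit of a single iteration in the decision space and approaches the stationary points. For twice continuously differentiable costs, strict saddles are then avoided almost surely under the standard initialization. If $\gamma\beta>\alpha(W)$, there are smooth costs for which no such reduction exists, and for which a whole prescribed ball of initial points converges to a nondegenerate saddle. On lazy undirected networks with second eigenvalue $\lambda_2\ge 1/2$, the threshold is exactly $(1-\lambda_2)/2$. On lazy digraphs, its worst-case order is the spectral gap to the power $3/2$.**

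***Index Terms*—Distributed optimization, singular perturbations, invariant manifolds, saddle points, control of networks.**

## I. Introduction

Gradient Tracking [2]–[4] is designed to let a network imitate gradient descent on a cost that no single agent knows. Carnevale and Notarstefano [1] made this idea precise for nonconvex costs over digraphs. They wrote the algorithm as a singularly perturbed system whose reduced system is gradient descent. A LaSalle principle then gave convergence to the stationary set for all sufficiently small step-sizes. The approach has since become a general design method [5], with explicit bounds when the reduced operator is contractive, or averaged and metrically subregular [6].

This leaves open how faithful the imitation is, and how small the step-size has to be. Gradient descent does more than reach stationary points: for $\gamma<1/\beta$, it avoids strict saddles from almost every initial point [10], [11]. For Gradient Tracking, the closest result is due to Daneshmand, Scutari and Kungurtsev [12]. They prove saddle avoidance for small step-sizes under additional conditions, with the tracker randomized together with the estimates. Another approach injects noise [13]. In the standard initialization, however, the tracker is determined by the starting point. The initial states then form a null set, about which an almost-everywhere statement on the state space says nothing.

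As for the step-size, classical analyses require it to be of the order of the squared spectral gap [3], [4]. This was improved for undirected networks in [7], [8], and exact worst-case linear rates are studied in [9]. We know of no necessary and sufficient step-size condition for timescale separation, or for saddle avoidance, on a given network.

We prove that these two properties have the same threshold, and we identify it on every network.

- **Below the threshold** (Theorem 1), the algorithm has a global slow manifold and converges in the sense of [1]. The initial points attracted by stationary points with at least $k$ directions of negative curvature form a set of codimension at least $k$. Stationary points may be degenerate or nonisolated, and $W$ may be nonsymmetric or singular.
- **Above the threshold** (Theorem 2), both the reduction and saddle avoidance fail for suitable $\mathcal C^\infty$ costs.

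Several tools come from earlier work. Obtaining invariant cones and manifolds from a frequency inequality is classical [14]–[16], and the sharpness of gap conditions for abstract parabolic equations is studied in [17]. Our separation argument follows the proofs that diagonal scalings are lossless for time-varying uncertainty [18], [19]. Freedom in the dimension is also used to prove exactness in [20]. The covering argument for saddles is that of [10], [11].

Two steps are specific to the present problem. Lemma 2 shows that timescale separation by itself forces descent of the cost, with no loss in the step-size. Lemma 4 shows that, when separation fails, a purely slow perturbation can be turned into a purely fast one in finite time.

Section II defines the threshold. Sections III and IV treat its two sides, and Section V evaluates it.

*Notation:* $|\cdot|$ is the Euclidean norm or the operator norm it induces, and $\mathrm j$ is the imaginary unit. An $N\times N$ matrix acts blockwise on stacked vectors $x=(x_1,\dots,x_N)$. We write $\bar x=\frac1N\sum_i x_i$, $x_\perp=x-\mathbf 1\bar x$, $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Delta x^t=x^{t+1}-x^t$. The letter $C$ denotes positive constants that do not depend on time.

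## II. Problem Set-Up and the Separation Threshold

### A. Preliminaries

A network of $N\ge2$ agents seeks to minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. We use the assumptions of [1].

*Assumption 1 (Costs):* Each $f_i$ is $\mathcal C^1$ with $\beta$-Lipschitz gradient, and $f$ is radially unbounded.

*Assumption 2 (Network):* The matrix $W$ is doubly stochastic with positive diagonal, and its digraph is strongly connected.

The spectral radius $\rho_0$ of $W-J$ is then less than one. The *index* of a stationary point $p$ is the number of negative eigenvalues of $\nabla^2f(p)$. A *strict saddle* is a stationary point of positive index.

With $\nabla F(x)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$, Gradient Tracking is

$$x^{t+1}=Wx^t-\gamma s^t,\qquad s^{t+1}=Ws^t+\nabla F(x^{t+1})-\nabla F(x^t).\tag{1}$$

Put $z^t=\gamma(s^t-\nabla F(x^t))$, as in [1], [21], and $v^t=-\gamma\nabla F(x^t)$. Then

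$$x^{t+1}=Wx^t-z^t+v^t,\qquad z^{t+1}=Wz^t+(I-W)v^t.\tag{2}$$

We always assume $\bar z^0=0$. The *standard initialization* at $p\in\mathbb R^d$ is $x_i^0=p$, $s_i^0=\nabla f_i(p)$ for all $i$, so that $z^0=0$.

### B. Gradient Tracking as a Fast–Slow Feedback System

The matrix $I-W$ is invertible on zero-mean vectors, so we may change coordinates to

$$y=x_\perp,\qquad r=(I-W)^{-2}\big(z-(I-W)x\big).\tag{3}$$

From (2), $\Delta z^t-(I-W)\Delta x^t=(I-W)^2x^t$. Hence the state $\xi=(\bar x,r,y)$ obeys

$$\begin{aligned}
\bar x^{t+1}&=\bar x^t+\bar v^t,\\
r^{t+1}&=r^t+y^t,\\
y^{t+1}&=(2W-I)y^t-(I-W)^2r^t+v^t_\perp .
\end{aligned}\tag{4}$$

We regard (4) as a linear system $\xi^{t+1}=A\xi^t+Bv^t$ with output $x=\mathbf 1\bar x+y$. Closing the loop with $v=-\gamma\nabla F(x)$ gives the algorithm, which we write as $\xi^{t+1}=\Phi(\xi^t)$.

The matrix $A$ is the identity on the *slow subspace* $\{r=y=0\}$, which consists of the standard initializations. It has spectral radius $\rho_0$ on the *fast subspace* $\{\bar x=0\}$. The equilibria of $\Phi$ correspond one-to-one to the stationary points $p$ of $f$, and we denote them by $\xi_p$.

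At a complex frequency $q$, system (4) reads

$$\bar x=\frac{\bar v}{q-1},\qquad r=(qI-W)^{-2}v_\perp,\qquad y=(q-1)r.\tag{5}$$

Thus $x=\mathcal H(q)v$, where $\mathcal H(q)=(q-1)(qI-W)^{-2}$.

For a probability vector $\mu$ with positive entries, let $\|x\|_\mu^2=\sum_i\mu_i|x_i|^2$. The same symbol denotes the induced operator norm.

*Definition 1:* The *separation threshold* of the network is

$$\alpha(W)=\sup_{\rho_0<\rho<1}\ \sup_{\mu}\ \Big(\max_{|q|=\rho}\|\mathcal H(q)\|_\mu\Big)^{-1}.\tag{6}$$

This number is positive and depends only on $W$.

## III. Analysis Below the Threshold

Throughout this section, Assumptions 1 and 2 hold and $a:=\gamma\beta<\alpha(W)$. Fix $\rho\in(\rho_0,1)$ and $\mu$ such that

$$a\|\mathcal H(q)\|_\mu<1\quad\text{for } |q|=\rho.\tag{7}$$

Applying (7) to $\mathbf 1$ at $q=\rho$ gives $a<1-\rho$. Let $\nu=\frac1N(\sum_i\mu_i^{-1})^{1/2}$. This is the norm of the functional $x\mapsto\bar x$, and $\frac1N\sum_i|x_i|\le\nu\|x\|_\mu$.

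*Lemma 1:* There are a quadratic form $V$ and $\varepsilon>0$ such that

$$V(A\xi+Bv)\le\rho^2V(\xi)-\varepsilon|\xi|^2\tag{8}$$

whenever $|v_i|\le a|x_i|$ for all $i$. Moreover:

(a) Suppose a matrix $M$ satisfies $V(M\xi)\le\rho^2V(\xi)-\varepsilon|\xi|^2$ for all $\xi$. Then $M$ has no eigenvalue of modulus $\rho$. The form $V$ is positive definite on the spectral subspace of $M$ for moduli below $\rho$, and negative definite on the one for moduli above $\rho$.

(b) $V$ is positive definite on the fast subspace and negative definite on the slow one. If $V(\xi)\le0$, then $|\xi|\le C|\bar x|$.

*Proof:* We use the strict discrete-time Kalman–Yakubovich–Popov lemma [22]. Let $\tilde A$ have no eigenvalue on the unit circle, and let $\mathcal Q(\xi,v)$ be a real quadratic form. Suppose its Hermitian extension is negative at $((qI-\tilde A)^{-1}\tilde Bv,v)$ for all $|q|=1$ and $v\ne0$. The lemma gives a quadratic form $P$ such that $P(\tilde A\xi+\tilde Bv)-P(\xi)+\mathcal Q(\xi,v)$ is negative definite.

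By (7), this applies to $\tilde A=A/\rho$, $\tilde B=B/\rho$ and $\mathcal Q=a^2\|x\|_\mu^2-\|v\|_\mu^2$. Then $V=P/\rho^2$ satisfies (8).

In (a), an eigenvector for an eigenvalue of modulus $\rho$ would violate the Hermitian extension of the inequality. The two signs follow by summing the inequality, with weights $\rho^{-2t}$, along forward and backward orbits, respectively.

Taking $M=A$ gives the signs in (b). Positivity on the fast subspace gives $V(\xi)\ge C^{-1}|(r,y)|^2-C|\bar x|^2$, and the last claim follows. ■

The difference $\delta^t$ of two trajectories of $\Phi$ satisfies the hypothesis of (8). Hence, for $m<n$,

$$\rho^{-2n}V(\delta^n)+\varepsilon\sum_{t=m}^{n-1}\rho^{-2t-2}|\delta^t|^2\le\rho^{-2m}V(\delta^m).\tag{9}$$

The next lemma converts (7) into an estimate on and outside the unit circle. Its explicit constant is what lets the analysis reach the threshold.

*Lemma 2:* Let $|q|\ge1$ and $q\ne1$. Complex vectors related by (5) satisfy

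$$\frac{a^2\nu^2}{\rho^2}\|r\|_\mu^2\le|\bar x|^2+\tau\big(\|v\|_\mu^2-a^2\|x\|_\mu^2\big),\qquad \tau=\frac{\rho^2(1-\rho^2)}{a^2(|q|^2-\rho^2)}.\tag{10}$$

*Proof:* See Appendix A. ■

*Lemma 3:* Let the $f_i$ be $\mathcal C^2$ and let $p$ be a stationary point of index $k$. Then $D\Phi(\xi_p)$ has exactly $k$ eigenvalues of modulus greater than one, counted with multiplicity.

*Proof:* Put $Q=\nabla^2f(p)$ and $Q_i(s)=Q+s(\nabla^2f_i(p)-Q)$ for $s\in[0,1]$. These matrices have mean $Q$ and norm at most $\beta$. Let $M_s$ be the matrix of (4) under the feedback $v_i=-\gamma Q_i(s)x_i$, so that $M_1=D\Phi(\xi_p)$.

Consider an eigenvector of $M_s$ whose eigenvalue satisfies $|q|\ge1$ and $q\neq1$. Lemma 2 gives $a\nu\|r\|_\mu\le\rho|\bar x|$. Since $y=(q-1)r$, we must have $\bar x\ne0$, and we normalize $|\bar x|=1$. The first equation of (4) becomes

$$(q-1)(\bar x+e)=-\gamma Q\bar x,\qquad e=\frac\gamma N\sum_iQ_i(s)r_i,\qquad |e|\le\rho.\tag{11}$$

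If $|q|=1$, then $\operatorname{Re}\frac1{q-1}=-\frac12$. Multiplying (11) by $\bar x^*/(q-1)$ and taking real parts gives $1-\rho\le a/2$, which is false. So $1$ is the only possible eigenvalue on the unit circle.

Equation (11) also forces $Q\neq0$. Let $b$ be the smallest modulus of a nonzero eigenvalue of $Q$. Then

$$(1-\rho)|q-1|\le\gamma|\bar x^*Q\bar x|\le\frac{\gamma|Q\bar x|^2}{b}\le\frac{4|q-1|^2}{\gamma b}.$$

Thus the eigenvalues outside the closed unit disc stay away from $1$, uniformly in $s$. By continuity of the spectrum, their number does not depend on $s$.

At $s=0$ the slow and fast blocks decouple. The fast block contributes no such eigenvalue, because its eigenvectors have $\bar x=0$. The slow block $I-\gamma Q$ contributes exactly $k$, because $a<1$. ■

We can now state the first main result.

*Theorem 1:* Let Assumptions 1 and 2 hold and let $\gamma\beta<\alpha(W)$.

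**(i) Reduction.** There is a Lipschitz map $h$ whose graph $\mathcal M=\{(\bar x,h(\bar x)):\bar x\in\mathbb R^d\}$ satisfies $\Phi(\mathcal M)=\mathcal M$. For every trajectory $\xi^t$ there is a trajectory $\eta^t$ in $\mathcal M$ with

$$|\xi^t-\eta^t|\le C\rho^t\,|(r^0,y^0)-h(\bar x^0)|,$$

where $C$ and $\rho<1$ do not depend on the trajectory. On $\mathcal M$ the algorithm is $\bar x^{t+1}=g(\bar x^t)$. Here $g$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ whose fixed points are the stationary points of $f$. If $\gamma\beta\le\alpha(W)/2$, one also has

$$|g(\bar x)-\bar x+\gamma\nabla f(\bar x)|\le C_W(\gamma\beta)^2|g(\bar x)-\bar x|,$$

with $C_W$ depending only on the network.

**(ii) Convergence.** Every trajectory satisfies $\sum_t(|x_\perp^t|^2+|\nabla f(\bar x^t)|^2)<\infty$, and all estimates approach the stationary set. If $f$ is real analytic or semialgebraic, they converge to one common stationary point.

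**(iii) Saddle avoidance.** Let the $f_i$ be $\mathcal C^2$, fix $x_\perp^0$ and $z^0$ arbitrarily, and let $1\le k\le d$. The set of $\bar x^0\in\mathbb R^d$ for which the estimates converge to a stationary point of index at least $k$ has Hausdorff dimension at most $d-k$.

*Proof of (i):* Call a set $\Gamma$ of states a *slow graph* if $V(\xi-\xi')\le0$ for all $\xi,\xi'\in\Gamma$, and every $\bar x\in\mathbb R^d$ occurs in $\Gamma$. By Lemma 1(b), such a set is the graph of a Lipschitz function of $\bar x$. Translates of the slow subspace are slow graphs.

Let $\delta$ be the difference of two points of $\Gamma$, and $\delta^+$ the difference of their images. Then $V(\delta^+)\le-\varepsilon|\delta|^2$. By Lemma 1(b), $|\delta|$ is at most a constant times the norm of the $\bar x$-component of $\delta^+$. So $\Phi|_\Gamma$ induces a bi-Lipschitz map of $\mathbb R^d$ into itself. Its range is closed, and it is open by invariance of domain. The map is therefore onto, and $\Phi(\Gamma)$ is a slow graph.

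Let $\xi^\star$ be the equilibrium at a minimizer of $f$. Define $\mathcal M$ as the set of states $\xi^0$ that have a backward orbit $(\xi^t)_{t\le0}$ with $V(\xi^t-\xi^\star)\le0$ for all $t\le0$. By (8), $\Phi(\mathcal M)=\mathcal M$ and $\mathcal M$ contains every equilibrium. By (9), these backward orbits satisfy

$$\varepsilon\sum_{t<0}\rho^{-2t-2}|\xi^t-\xi^\star|^2\le-V(\xi^0-\xi^\star).\tag{12}$$

The difference of two of them therefore has $\rho^{-t}\delta^t\to0$ as $t\to-\infty$. Then (9) gives $V(\delta^0)\le0$.

Let $\Gamma$ be the translate of the slow subspace through $\xi^\star$. Given $\bar x$, take the point of $\Phi^n(\Gamma)$ above $\bar x$, together with its $n$ predecessors. The finite version of (12) bounds each predecessor independently of $n$. A diagonal subsequence gives a point of $\mathcal M$ above $\bar x$. Thus $\mathcal M$ is a slow graph, which defines $h$ and $g$. Since $\Phi$ is Lipschitz and maps $\mathcal M$ onto itself, (8) also gives $V(\eta-\eta')\le-\varepsilon'|\eta-\eta'|^2$ on $\mathcal M$, for some $\varepsilon'>0$.

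Given a trajectory $\xi^t$, choose $\eta_n\in\mathcal M$ so that $\Phi^n(\eta_n)$ lies above $\bar x^n$. For $\delta^t=\xi^t-\Phi^t(\eta_n)$ we have $V(\delta^n)\ge0$. By (9),

$$\varepsilon\sum_{t=0}^{n-1}\rho^{-2t-2}|\delta^t|^2\le V(\xi^0-\eta_n).$$

In particular $V\big((\xi^0-\eta_0)+(\eta_0-\eta_n)\big)\ge0$. Expanding this and using the strict negativity on $\mathcal M$ gives $|\eta_0-\eta_n|\le C|\xi^0-\eta_0|$. Any limit point of $(\eta_n)$ starts the required trajectory.

For the last claim, note that every trajectory satisfies

$$|\Delta\bar x^t+\gamma\nabla f(\bar x^t)|\le a\nu\|y^t\|_\mu.\tag{13}$$

If $a\le\alpha(W)/2$, use the $\rho$, $\mu$ and $V$ obtained for the value $\alpha(W)/2$. Constructing $V$ for $d=1$ and summing over coordinates, all constants depend only on $W$. Along a complete orbit in $\mathcal M$, (9) gives $|\Delta\xi^{-n}|\le C\rho^{-n}|\Delta\bar x^0|$. The increments solve (4) with input $|\Delta v^t|\le a|\Delta x^t|$, and the fast block has spectral radius $\rho_0<\rho$. Variation of constants over the past gives $|y^0|=|\Delta r^0|\le Ca|\Delta\bar x^0|$. Substituting in (13) proves the claim.

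*Proof of (ii):* Write $f^t=f(\bar x^t)$ and $\delta^t=\Delta\xi^t$. Let $R_0=\max\{1,\limsup_t|\xi^t|^{1/t}\}$, which is finite because $\Phi$ is Lipschitz. Take $R\in(R_0,R_0+1]$. The constants below do not depend on $R$.

The sequence $\delta^t$ solves (4) with input $\Delta v^t$ and output $\Delta x^t$, and its $r$-component is $y^t$. System (4) can be steered from $0$ to $\delta^0$ in two steps, with signals of size $O(|\delta^0|)$. Prepend these steps, and apply (10) and Parseval's identity on the circle $|q|=R$. Since $\|\Delta v^t\|_\mu\le a\|\Delta x^t\|_\mu$ for $t\ge0$, we obtain

$$\frac{a^2\nu^2}{\rho^2}\sum_{t\ge0}R^{-2t}\|y^t\|_\mu^2\le\sum_{t\ge0}R^{-2t}|\Delta\bar x^t|^2+C|\delta^0|^2.\tag{14}$$

The descent lemma, (13) and Young's inequality give

$$\gamma(f^{t+1}-f^t)\le-\Big(1-\frac\rho2-\frac a2\Big)|\Delta\bar x^t|^2+\frac\rho2\cdot\frac{a^2\nu^2}{\rho^2}\|y^t\|_\mu^2.$$

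Sum this with weights $R^{-2t}$ and use (14). The resulting coefficient $1-\rho-a/2$ is positive. Since $|\delta^t|\le C(|\Delta\bar x^t|+|y^t|+|y^{t+1}|)$, a second use of (14) yields

$$\sum_{t\ge0}R^{-2t}|\delta^t|^2\le C_1\sum_{t\ge0}R^{-2t}(f^t-f^{t+1})+C_2|\delta^0|^2.\tag{15}$$

By summation by parts, the sum on the right is at most $f^0-\min f$. Apply this to the trajectory started at time $n$ and let $R\downarrow R_0$. As $f$ grows at most quadratically,

$$\sum_{t\ge0}R_0^{-2t}|\delta^{n+t}|^2\le C(1+|\xi^n|^2).\tag{16}$$

Suppose $R_0>1$. Write $\xi^{n+t}$ as $\xi^n$ plus a sum of increments. Young's convolution inequality and (16) then show that $b_n=R_0^{-2n}(1+|\xi^n|^2)$ satisfies $\sum_{t\ge n}b_t\le Cb_n$. These tails, and hence $b_n$, decay geometrically. This contradicts the definition of $R_0$.

So $R_0=1$, and (16) gives $\sum_t|\delta^t|^2<\infty$. By (13), $|y^t|+|\nabla f(\bar x^t)|\le C|\delta^t|$, which proves the summability claim. Also $|f^{t+1}-f^t|\le C|\delta^t|^2$, so $f^t$ has a finite limit $f^\infty$. Radial unboundedness makes $\bar x^t$ bounded, and the estimates approach the stationary set.

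Let $S_n=\sum_{t\ge n}|\delta^t|^2$. Letting $R\downarrow1$ in (15), started at time $n$, gives $S_n\le C|f^n-f^\infty|+C|\delta^n|^2$. If $f$ is analytic or semialgebraic, the Łojasiewicz inequality [23] provides $\vartheta\in[\frac12,1)$ with $|f^n-f^\infty|^\vartheta\le C|\nabla f(\bar x^n)|$ for large $n$. Then $S_n^\vartheta\le C|\delta^n|$, and concavity gives

$$|\delta^n|\le C\big(S_n^{1-\vartheta}-S_{n+1}^{1-\vartheta}\big).$$

The trajectory has finite length, so it converges.

*Proof of (iii):* Let $p$ have index $k'\ge k$, and put $M=D\Phi(\xi_p)$. Split the state space into the spectral subspaces $E^f$, $E^c$, $E^u$ of $M$, for moduli in $[0,\rho)$, $(\rho,1]$ and $(1,\infty)$. Let $\Pi$ and $\Pi_u$ be the spectral projections onto $E^c\oplus E^u$ and $E^u$.

By Lemma 3, $\dim E^u=k'$. By Lemma 1, $V$ is negative definite on $E^c\oplus E^u$, so this space has dimension at most $d$. Since $V$ is positive definite on $E^f$, there is $K$ such that

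$$V(\delta)\le0\ \Longrightarrow\ |\delta|\le K|\Pi\delta|.\tag{17}$$

There is an open ball $\mathcal B_p$ around $\xi_p$ with the following property. If two forward orbits stay in $\mathcal B_p$, their initial difference satisfies

$$|\Pi_u\delta|\le|\delta|/(2K).\tag{18}$$

To see this, choose norms in which $M$ expands $E^u$ by at least $m_2$ and $E^f\oplus E^c$ by at most $m_1$, with $1<m_1<m_2$. The Lipschitz constant of $\Phi-M$ on the ball tends to zero with its radius. For any given $c>0$ and a small enough ball, the cone $\|\Pi_u\delta\|\ge c\|(I-\Pi_u)\delta\|$ is therefore invariant for differences of orbits. Nonzero differences in this cone grow geometrically, which is impossible for orbits that stay in the ball. A small $c$ gives (18).

Fix $n$ and let $\psi(\bar x^0)=\Phi^n(\bar x^0,r^0,y^0)$. By (3), $r^0$ and $y^0$ are fixed. The proof of (i) shows that the $\mathcal C^1$ map $\psi$ is a bi-Lipschitz parametrization of a slow graph. At each point, $D\psi$ is thus injective and $V\le0$ on its range. By (17), $\Pi D\psi$ is an isomorphism from $\mathbb R^d$ onto $E^c\oplus E^u$.

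The preimage $U$ of $E^u$ has dimension $k'$, and $|D\psi\,u|\le K|\Pi_uD\psi\,u|$ for $u\in U$. Let $Z$ be the set of $\bar x^0$ whose orbit stays in $\mathcal B_p$ from time $n$ on. By (18) and the continuity of $D\psi$, the secants of $Z$ near the point considered make an angle with $U$ that is bounded away from zero. Locally, $Z$ is therefore a Lipschitz graph over a subset of $U^\perp$. Its Hausdorff dimension is at most $d-k'$.

Countably many balls $\mathcal B_p$ cover all equilibria of index at least $k$. If the estimates converge to such a point, then by (4) the whole state converges to its equilibrium. So $\bar x^0$ belongs to one of countably many sets $Z$. ■

*Remark 1:* By (iii), strict saddles are avoided almost surely under the standard initialization at a random point with a density. By Fubini's theorem, the same holds when $(x_1^0,\dots,x_N^0)$ has a joint density and $s^0=\nabla F(x^0)$. If $f$ is also analytic or semialgebraic, the agents almost surely converge to a common point with $\nabla f=0$ and $\nabla^2f\succeq0$.

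## IV. Analysis Above the Threshold

The obstruction is already present in the linear system.

*Lemma 4:* Let $a>\alpha(W)$. For some dimension $m$ and horizon $T$, system (4) with blocks in $\mathbb R^m$ has a solution such that $|v_i^t|\le a|x_i^t|$ for all $i$ and $0\le t<T$, and

$$\bar x^0\ne0,\quad r^0=y^0=0,\qquad\quad \bar x^T=0,\quad y^T\ne0.$$

*Proof:* See Appendix B. ■

We realize this solution with time-invariant costs, using one extra coordinate as a clock.

*Theorem 2:* Let Assumption 2 hold and let $\gamma\beta>\alpha(W)$. There is a dimension $d$ such that, for every ball $\mathcal B\subset\mathbb R^d$, there are $\mathcal C^\infty$ costs satisfying Assumption 1 with both of the following properties.

**(i)** Two bounded trajectories, defined for all $t\in\mathbb Z$, have the same mean and different states at some time. Consequently, no continuous graph over $\bar x$ attracts bounded sets uniformly, and the conclusion of Theorem 1(i) fails.

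**(ii)** From the standard initialization at every point of $\mathcal B$, all estimates converge to one nondegenerate saddle of $f$.

*Proof:* Choose $\beta'<\beta$ with $\gamma\beta'>\alpha(W)$, and apply Lemma 4 with $a=\gamma\beta'$. If $|v|\le a|x|$, some symmetric matrix of norm at most $a$ maps $x$ to $v$; one can take a multiple of a reflection or of the identity. Hence $v_i^t=-\gamma Q_i^tx_i^t$ for symmetric matrices with $|Q_i^t|\le\beta'$.

*The linear dynamics.* Run (4) with this time-varying feedback from an arbitrary standard initialization. The linear map $\bar x^0\mapsto\bar x^T$ has a nontrivial kernel. Let $e$ be a unit vector orthogonal to its range.

From time $T$ on, give every agent the matrix $Q^\infty=c(I-2ee^\top)$. The slow and fast blocks then decouple. Take $c>0$ so small that $c\le\beta'$, $\gamma c<1$, and the fast block remains Schur. Since $\bar x^T\perp e$, every solution with a standard initialization tends to zero and is bounded by $C|\bar x^0|$.

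*The clock.* Choose a smooth, radially unbounded $\varphi:\mathbb R\to\mathbb R$ with $\sup|\varphi''|<\min\{\beta',1/\gamma\}$. Require also that $\varphi'(0)=\varphi'(1)=0$, that $\varphi'<0$ on $(0,1)$, and that $\varphi''(1)>0$. The map $\ell(\theta)=\theta-\gamma\varphi'(\theta)$ is an increasing diffeomorphism, and its orbits in $(0,1)$ run from $0$ to $1$.

Take a compact interval $\mathcal I$ around $1/2$, short enough that its iterates are disjoint. By convex interpolation, there are smooth symmetric matrices $Q_i(\theta)$ of norm at most $\beta'$ such that

- $Q_i(\theta)=0$ for $\theta\le\max\ell^{-1}(\mathcal I)$;
- $Q_i(\theta)=Q_i^t$ on $\ell^t(\mathcal I)$, for $0\le t<T$;
- $Q_i(\theta)=Q^\infty$ for $\theta\ge\min\ell^T(\mathcal I)$.

*The costs.* Given $\epsilon>0$, let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to one near the origin and zero for $|u|\ge\epsilon$, with $|u||\nabla\chi|+|u|^2|\nabla^2\chi|\le\epsilon$. A slowly varying function of $\log|u|$ has these properties. With $d=m+1$, define

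$$f_i(\theta,u)=\varphi(\theta)+\tfrac12\chi(u)\,u^\top Q_i(\theta)u+\tfrac12\beta'(1-\chi(u))|u|^2.$$

Uniformly in $(\theta,u)$,

$$\nabla^2f_i=\operatorname{diag}\big(\varphi'',\ \chi Q_i+(1-\chi)\beta'I\big)+O(\epsilon).$$

For small $\epsilon$, Assumption 1 therefore holds.

Use the standard initialization at $(\theta^0,u^0)$, with $\theta^0\in\mathcal I$ and $|u^0|$ small. By induction, every agent has clock $\ell^t(\theta^0)$, where $Q_i'=0$. The $u$-components follow the linear dynamics above and remain in the region where $\chi=1$. All estimates thus converge to $(1,0)$. There $\nabla^2f=\operatorname{diag}(\varphi''(1),Q^\infty)$, which is nonsingular and has one negative eigenvalue.

These initial points contain a ball. Translations and the rescalings $f_i\mapsto s^2f_i(\cdot/s)$ preserve $\beta$ and conjugate the dynamics, so that ball can be made to contain $\mathcal B$. This proves (ii).

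Each of these trajectories extends to a bounded one on $t\le0$, with clock $\ell^t(\theta^0)$, $u$-component $u^0$ and $r=y=0$. Take $\theta^0=1/2$. Compare $u^0=0$ with a small nonzero multiple of the initial vector from Lemma 4. At time $T$ the means agree and the $y$-components differ. A closed set that attracts bounded sets uniformly contains every bounded complete trajectory, so it cannot be a graph over $\bar x$. This proves (i). ■

*Remark 2:* The costs and the dimension in Theorem 2 depend on $W$, $\beta$ and $\gamma$. The threshold is thus exact for guarantees over the whole class in Assumption 1, and particular costs may tolerate larger steps. We make no claim at $\gamma\beta=\alpha(W)$, or that convergence to the stationary set alone has the same threshold.

## V. The Threshold on Specific Networks

Let $\sigma=1-|W-J|>0$ be the spectral gap. Call $W$ *lazy* if $w_{ii}\ge1/2$ for all $i$. A symmetric lazy matrix is positive semidefinite.

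*Proposition 1:* Under Assumption 2, the following hold.

(a) If $W$ is symmetric positive semidefinite with second eigenvalue $\lambda_2\ge1/2$, then $\alpha(W)=(1-\lambda_2)/2$.

(b) For exact averaging, $\alpha(J)=1-1/\sqrt2$.

(c) Always $\alpha(W)\ge\sigma^2/8$. If $W$ is lazy, then $\alpha(W)\ge\sigma^{3/2}/10$.

(d) On the directed ring with $N\ge3$ and weights $w_{ii}=w_{i,i+1}=1/2$, one has $\alpha(W)\le\sigma^{3/2}$.

*Proof:* Every induced norm dominates the spectral radius. So for normal $W$ the uniform $\mu$ is optimal, and

$$\alpha(W)=\sup_{\rho_0<\rho<1}\ \min_{\lambda\in\operatorname{spec}W}\ \min_{|q|=\rho}\frac{|q-\lambda|^2}{|q-1|}.\tag{19}$$

(a) Taking $q=\rho$ and $\lambda\in\{1,\lambda_2\}$ gives $\alpha(W)\le(1-\lambda_2)/2$. For the converse, let $\rho=(1+\lambda_2)/2\ge3/4$. We must show that $|q-\lambda|^2\ge(1-\rho)|q-1|$ for $|q|=\rho$ and $\lambda\in[0,\lambda_2]$. With $s=|q-1|\in[1-\rho,1+\rho]$, this reads

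$$\lambda s^2-(1-\rho)s+(1-\lambda)(\rho^2-\lambda)\ge0.$$

For $\lambda\ge1/2$ the left side increases with $s$. At $s=1-\rho$ it equals $(\rho-\lambda)^2-(1-\rho)^2\ge0$.

For $\lambda\le1/2$, the maximum principle for $(q-1)/(q-\lambda)^2$ on $|q|\ge3/4$ reduces the claim to $\rho=3/4$. If $\lambda\le1/16$, the constant term is at least $15/32>s/4$. If $1/16\le\lambda\le1/2$, the discriminant is nonpositive, because the log-concave function $4\lambda(1-\lambda)(9/16-\lambda)$ is at least $1/16$ at both endpoints.

(b) Formula (19) gives $\sup_\rho\min\{1-\rho,\ \rho^2/(1+\rho)\}$, which is attained at $\rho=1/\sqrt2$.

(c) Take $\mu$ uniform and $\rho=1-\sigma/2$. The norm of $\mathcal H$ is at most $2/\sigma$ on the span of $\mathbf 1$, and at most $8/\sigma^2$ on $\mathbf 1^\perp$.

Now let $W$ be lazy, so that $|2W-I|\le1$. Every $\lambda$ in the numerical range of $W$ on $\mathbf 1^\perp$ then satisfies $|\lambda|\le1-\sigma$ and $|1-\lambda|^2\le1-|\lambda|^2$. Choose the $\lambda$ nearest to $q$, at distance $s$. Then $\sigma/2\le(1-|\lambda|)/2\le s\le2$, so

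$$|q-1|\le s+2\sqrt s\le(2+\sqrt2)\sqrt s.$$

The resolvent on $\mathbf 1^\perp$ has norm at most $1/s$. Hence $\mathcal H$ has norm at most $(2+\sqrt2)s^{-3/2}\le10\sigma^{-3/2}$ there.

(d) Here $\sigma=1-\cos(\pi/N)$. In (19), take $\lambda=\cos(\pi/N)e^{\mathrm j\pi/N}$ and $q=\rho e^{\mathrm j\pi/N}$. Then $|q-\lambda|\le\sigma$ and $|q-1|\ge\sin(\pi/N)\ge\sqrt\sigma$. ■

The critical value of $\gamma\beta$ is therefore of order $N^{-2}$ on the lazy undirected ring, and of order $N^{-3}$ on the directed one. Even with exact averaging it is only about $0.293$, whereas gradient descent avoids strict saddles for all $\gamma\beta<1$.

## VI. Conclusion

The singular perturbation description of Gradient Tracking has an exact range of validity on every network. Below $\alpha(W)/\beta$, the algorithm reduces to one iteration in the decision space and keeps both the first-order and the second-order guarantees of gradient descent. Above this value, for suitable costs, the mean no longer determines the long-run state and a saddle can attract every initial point of a given ball.

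## Appendix

### A. Proof of Lemma 2

It suffices to treat $d=1$ and sum over coordinates. Write $\|\cdot\|=\|\cdot\|_\mu$, so that $\|\mathbf 1\|=1$, and put $\zeta=\rho(q-1)/(q-\rho^2)$. Direct computation gives

$$1-|\zeta|^2=\frac{(1-\rho^2)(|q|^2-\rho^2)}{|q-\rho^2|^2},\qquad \frac{q}{q-\rho^2}=\frac{1-\rho\zeta}{1-\rho^2},\qquad \zeta-\rho=-\frac{\rho(1-\rho^2)}{q-\rho^2}.\tag{20}$$

Thus $q\mapsto\zeta$ maps $\{|q|\ge\rho\}\cup\{\infty\}$ onto the closed unit disc. Define

$$G(\zeta)=\frac{aq\zeta}{\rho}\,\mathcal H(q)=\sum_{n\ge0}G_n\zeta^n.$$

The factor $\zeta$ cancels the pole at $q=1$, and $q\mathcal H(q)$ is bounded at infinity. So $G$ is analytic on the closed disc. By (7) and the maximum principle, $\|G\|\le1$ there.

Put $\kappa=a/(1-\rho^2)$. By (5) and (20), $G(\zeta)=\kappa(1-\rho\zeta)J+O(\zeta^2)$. In particular $c:=\kappa\nu=\|G_0\|\le1$.

Now fix $q$ and $v$ as in the statement, so that $0<|\zeta|<1$. Set

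$$X=\frac{aq}\rho x,\qquad Y=\frac{aq}\rho y,\qquad \hat Y=\sum_i\mu_iY_i,\qquad b=\kappa\bar v.$$

Then

$$G(\zeta)v=\zeta X=b\mathbf 1+\zeta(Y-\rho b\mathbf 1).\tag{21}$$

Convolution with $(G_n)$ is a contraction on square-summable sequences. Let $u$ be the vector with $\|u\|=1$ and $\bar u=\nu$. Use the input that equals $\zeta^nv$ at each time $-n\le0$, equals $(c\hat Y/\zeta)u$ at time $2$, and vanishes at all other times. The output is

- $\zeta^{n+1}X$ at each time $-n\le0$;
- $Y-\rho b\mathbf 1$ at time $1$;
- $(Y+c^2\hat Y\mathbf 1)/\zeta$ at time $2$.

Compare the energy of these outputs with that of the input, and multiply by $|\zeta|^2$. This gives

$$\begin{aligned}\frac{|\zeta|^2(\|v\|^2-\|X\|^2)}{1-|\zeta|^2}\ \ge\ &\big[\|\zeta(Y-\rho b\mathbf 1)\|^2-\|\zeta X\|^2\big]\\&+\big[\|Y+c^2\hat Y\mathbf 1\|^2-c^2|\hat Y|^2\big].\end{aligned}\tag{22}$$

Since $|q|\ge1$, the last identity in (20) gives $|\zeta-\rho|\le\rho$, that is, $2\rho\operatorname{Re}\zeta\ge|\zeta|^2$. By (21), the first bracket equals

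$$-|b|^2-2\operatorname{Re}(b^*\zeta\hat Y)+2\rho|b|^2\operatorname{Re}\zeta\ \ge\ -|b|^2-|\hat Y|^2.$$

The second bracket is at least $\|Y\|^2+c^2|\hat Y|^2$. Since $|\hat Y|\le\|Y\|$ and $c\le1$, the right side of (22) is at least

$$c^2\|Y\|^2-|b|^2\ \ge\ \kappa^2|q-1|^2\Big(\frac{a^2\nu^2}{\rho^2}\|r\|^2-|\bar x|^2\Big).$$

By (20) and $\|X\|\ge a\|x\|$, the left side of (22) is at most $\kappa^2|q-1|^2\,\tau\,(\|v\|^2-a^2\|x\|^2)$. Dividing by $\kappa^2|q-1|^2$ gives (10). ■

### B. Proof of Lemma 4

Define the matrix polynomials

$$\mathsf X(q)=J+(q-1)(I-J),\qquad \mathsf U(q)=(q-1)J+(qI-W)^2(I-J),$$

so that $\mathcal H=\mathsf X\mathsf U^{-1}$. Every sequence $\omega^t$ of stacked vectors generates a solution of (4) through

$$\bar x^t=\bar\omega^t,\qquad r^t=\omega^t_\perp,\qquad y^t=\Delta\omega_\perp^t.\tag{23}$$

Its output is $\mathsf X\omega$ and its input is $\mathsf U\omega$, with $q$ read as the forward shift. We allow complex blocks, identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

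A *mode* is a pair $(\phi,c)\in\mathbb R\times\mathbb C^N$. Its *slack* at radius $\rho$ is the vector in $\mathbb R^N$ with entries

$$a^2|(\mathsf X(q)c)_i|^2-|(\mathsf U(q)c)_i|^2,\qquad q=\rho e^{\mathrm j\phi}.$$

*Step 1: at every radius $\rho\in(\rho_0,1]$, some finite sum of slacks has all entries positive.*

At $\rho=1$, use the mode $(\phi_1,c_1)=(0,\mathbf 1)$. Suppose the claim fails at some $\rho<1$. Finite sums of slacks form a convex cone, which can then be separated from the open positive orthant. So there is a probability vector $\mu\ge0$ with

$$a^2\sum_i\mu_i|(\mathcal H(q)v)_i|^2\le\sum_i\mu_i|v_i|^2\qquad\text{for all }v\in\mathbb C^N,\ |q|=\rho.$$

If $\mu_l=0<\mu_i$, taking for $v$ the $l$-th coordinate vector shows that the rational function $\mathcal H_{il}$ vanishes identically. Expanding at infinity gives $(W^n)_{il}=0$ for all $n$, which contradicts strong connectivity. Hence all entries of $\mu$ are positive. Then $a\le\alpha(W)$, a contradiction.

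*Step 2: a path from a slow mode to a fast one.*

Let $Wc_2=\lambda c_2$, with $c_2\neq0$, $\bar c_2=0$ and $\lambda=\rho_0e^{\mathrm j\phi_2}$. Choose $\rho_1\in(\rho_0,1)$ so close to $\rho_0$ that $|q-\lambda|^2<a|q-1|$ at $q=\rho_1e^{\mathrm j\phi_2}$. The slack of $(\phi_2,c_2)$ at $\rho_1$ is nonnegative, and it is positive wherever $c_2$ is nonzero.

Positivity of a sum of slacks persists under small changes of the radius. By Step 1 and compactness, we can extend our two modes to a finite list $(\phi_l,c_l)_{l=1}^n$, with slacks $S_l(\rho)$, such that

$$\Lambda(\rho)=\Big\{p\in[0,\infty)^n:\ \sum_lp_lS_l(\rho)>0\ \text{entrywise}\Big\}$$

is nonempty for every $\rho\in[\rho_1,1]$. Each $\Lambda(\rho)$ is convex, and each of its elements remains admissible at nearby radii. Hence the set $\{(\rho,p):\rho\in[\rho_1,1],\ p\in\Lambda(\rho)\}$ is path connected.

Let $e_l$ denote the coordinate vectors of $\mathbb R^n$. Fix $p^\star\in\Lambda(\rho_1)$ and a large $K$, to be chosen in Step 4. Take a continuous path $(\rho(s),p(s))$, $s\in[0,1]$, in this set from $(1,e_1)$ to $(\rho_1,p^\star+Ke_2)$. Make it constant near both ends, and extend it constantly for $s>1$.

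*Step 3: follow the path slowly.*

For an integer $T$, put $\varrho_t=\prod_{k=0}^{t-1}\rho(k/T)$. Define the blocks $\omega_i^t\in\mathbb C^n$ by

$$(\omega_i^t)_l=\varrho_t\sqrt{p_l(t/T)}\;e^{\mathrm j\phi_lt}(c_l)_i.$$

In the solution (23), $x^t$ and $v^t$ involve only $\omega^t,\omega^{t+1},\omega^{t+2}$. The functions $\rho(\cdot)$ and $\sqrt{p_l(\cdot)}$ are uniformly continuous. Therefore

$$\frac{a^2|x_i^t|^2-|v_i^t|^2}{\varrho_t^2}=\sum_lp_l(t/T)\,\big(S_l(\rho(t/T))\big)_i+o(1)$$

as $T\to\infty$, uniformly in $t$. The sum on the right has a positive lower bound along the path. So $|v_i^t|<a|x_i^t|$ for all $i$ and $t$ once $T$ is large. For large $T$ we also have $\omega_i^0=\omega_i^1=e_1$ for all $i$. This gives $\bar x^0\ne0$ and $r^0=y^0=0$.

*Step 4: cancel the mean.*

For large $T$ the path is constant from time $T-1$ on. The ratio $|\bar x^T|/\varrho_{T-1}$ is then independent of $T$. It is also independent of $K$, because $\bar c_2=0$.

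Pick $i$ with $(c_2)_i\ne0$. The ratio $(a|x_i^{T-1}|-|v_i^{T-1}|)/\varrho_{T-1}$ is independent of $T$ and tends to infinity with $K$. Choose $K$ so that it exceeds $N|\bar x^T|/\varrho_{T-1}$, and then choose $T$ as in Step 3.

We may now subtract $N\bar x^T$ from $v_i^{T-1}$ without violating the constraint. The new mean at time $T$ is zero. The correction vanishes in the coordinate $l=2$, where $y^T$ is nonzero, so $y^T\ne0$ still holds. ■
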